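# Fluctuations of Bayes Factors and the Redundancy of Bayes Methods

Claude

*Autonomous unpublished manuscript*

*Abstract*—**For smooth $d$-parameter families, Clarke and Barron showed that the logarithm of the ratio of the true density to the Bayes mixture has mean $D_n=(d/2)\log n+O(1)$ and, after centering, a limit law of variance $d/2$. We show that this agreement of coefficients is the equality case of a general inequality. Consider independent and identically distributed observations from a family of any dimension whose likelihood ratios satisfy a Lindeberg condition, and an arbitrary prior. Let $V_n$ be the variance of the log ratio. For prior-almost every parameter at which $D_n\to\infty$, the sum $\sum_{k\le n}V_k/k$ lies asymptotically between $D_n$ and $2D_n$. Both constants are sharp, and the lower bound holds for every code in place of the mixture. Under the same condition, and again almost everywhere, we obtain two converses. If $D_n/\log n$ and $V_n$ have the same positive finite limit, the limit is half an integer and the chi-square law holds along a set of logarithmic density one. If Stein's lemma against the mixture holds to within constant factors, then $D_n=O(\log n)$.**

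## I. Introduction

The logarithm of the ratio between a true density and a Bayes mixture is an excess code length, a cumulative prediction loss, and a test statistic. Most of its theory concerns its mean. This paper concerns its spread, and how much the spread reveals about the mean.

Let $X_1,X_2,\ldots$ be independent with density $p_\theta$, let $W$ be a prior, and write
$$m(x^n)=\int p_\theta(x^n)\,W(d\theta),\qquad F_n=\log\frac{p_\theta(X^n)}{m(X^n)},$$
$$D_n=E_\theta F_n,\qquad V_n=\operatorname{var}_\theta F_n .$$
For smooth, soundly parametrized families in $R^d$ and positive continuous prior densities, Clarke and Barron [6] proved that
$$D_n=\frac d2\log n+c(\theta)+o(1),\qquad D_n-F_n\to\tfrac12(\chi_d^2-d)\ \text{ in law}.\tag{1.1}$$
The limit law has variance $d/2$, which is also the coefficient of $\log n$. In [6] the two numbers come from different terms of Laplace's approximation, a determinant and a quadratic form. Is there a reason for their agreement that survives when no such approximation is available? Could some other code have a steadier redundancy?

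We answer these questions by comparing $D_n$ with
$$S_n=\sum_{k=1}^n\frac{V_k}{k}.$$
Under a Lindeberg condition on the family, for every prior and for almost every $\theta$ at which $D_n\to\infty$,
$$1\le\liminf\frac{S_n}{D_n}\le\limsup\frac{S_n}{D_n}\le2.\tag{1.2}$$
The prior may be singular or infinite dimensional, and $D_n$ may grow at any rate. The families of [6] attain the left end, and no other code falls below it on a set of positive prior probability.

The reason for (1.2) is as follows. A small log likelihood ratio has variance about twice its mean. The Efron–Stein inequality therefore suggests $V_n\lesssim 2nr_n$, where $r_n=D_n-D_{n-1}$ is the risk of the predictive density. For the other direction, take any code for blocks of length $n$ and average its codelength over all halves of a sample of size $2n$. This yields an estimator of $\log p_\theta$, up to an additive constant, whose mean square error is at most $1/n$ times the variance of the code's redundancy. No estimator beats the Bayes rule on average, so we expect
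$$2n\,r_{2n}\lesssim V_n\lesssim 2n\,r_n.\tag{1.3}$$
If $r_n\sim d/(2n)$, the left side tends to $d/2$. Dividing by $n$ and summing suggests (1.2).

Almost-everywhere lower bounds on the *mean* redundancy are due to Rissanen [15] and, for general priors, to Merhav and Feder [13]. Barron [2] gave pathwise bounds, and Haussler and Opper [9] estimated the mean under general priors. Watanabe [19] extended (1.1) to singular analytic models. Kontoyiannis [11] and Kontoyiannis and Verdú [12] studied the variance of the *codelength*. That variance is typically of order $n$ and comes from $\log p_\theta(X^n)$, which cancels in the redundancy. For free energies such as $\log m(X^n)$, upper bounds on the variance are well developed and can be far from tight; see Chatterjee [5] and, recently, Schertzer [17]. We know of no earlier lower bound on the variance of the redundancy for arbitrary priors or arbitrary codes.

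Several of our tools are classical. We use Hoeffding's decomposition [10] and the Efron–Stein inequality [7], for which Bousquet and Houdré [3] give two-sided versions in terms of iterated jackknives. Averaging over subsamples is subagging [4], whose damping of the Hoeffding components is described in [18]. The resulting estimate is a discrete relative of the reverse Poincaré inequalities for semigroups [1]. The step taken here is to treat the averaged codelength as a competitor of the Bayes rule.

Section II states the results and gives examples. Section III applies them to source coding, hypothesis testing, and the Gaussian channel. Section IV proves the main inequalities, Section V treats the case of equality, and Section VI treats bounded fluctuations.

## II. Statement of Results

The sample space and the parameter space $\Theta$ are standard Borel, and $p_\theta(x)$ is a jointly measurable density with respect to a sigma-finite measure. Logarithms are natural. "Almost every" refers to $W$.

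A *code* is a sequence of measurable functions $q_n(x^n)\ge0$, with codelengths $-\log q_n$. We need neither Kraft's inequality nor any compatibility between different $n$. Put
$$F_n^q=\log\frac{p_\theta(X^n)}{q_n(X^n)},\qquad V_n^q=\operatorname{var}_\theta F_n^q,\qquad S_n^q=\sum_{k\le n}\frac{V_k^q}k .$$
The variance is infinite if $F_n^q$ is not square integrable. Symbols without a superscript refer to the Bayes code $m$. We set $D_0=0$ and $\bar r_n=\int r_n\,dW$.

*Definition:* A measurable set $A\subset\Theta$ is an *$\epsilon$-cell* if, for all $\theta,\theta'\in A$, the function $\ell=\log(p_\theta/p_{\theta'})$ satisfies
$$E_\theta[\ell^2;\,|\ell|>\epsilon]\le\epsilon\,E_\theta\ell^2<\infty .\tag{2.1}$$

*Condition L:* For each $\epsilon>0$, almost all of $\Theta$ is covered by countably many $\epsilon$-cells.

Condition L holds for every prior in each of the following cases.

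1. *Finite alphabets, and positive continuous densities on a compact metric space.* Use sets on which $\log p_\theta$ has diameter at most $\epsilon$ in the supremum norm. On a finite alphabet, first classify the distributions by their supports.
2. *The Gaussian shift $N(\theta,I)$, with $\theta$ in $R^d$ or in the Hilbert space $l^2$.* Here $\ell$ is $N(\delta^2/2,\delta^2)$ with $\delta=\|\theta-\theta'\|$, so small balls are cells.
3. *Families in $R^d$ for which $\log p_\theta$ is mean-square differentiable (Condition 4 of [6]), with nonsingular Fisher information, at almost every $\theta$.* As $\theta'\to\theta$, the variables $\ell^2/\|\theta'-\theta\|^2$ are uniformly integrable and have means bounded away from zero. Hence (2.1) holds for all $\theta'$ within some radius of $\theta$. The set where the radius $1/j$ works is universally measurable, and we cut it into pieces of diameter less than $1/j$. Neither soundness nor identifiability is needed.

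The first result makes (1.3) precise at every sample size.

*Theorem 2.1:* For each $\eta>0$ there is an $\epsilon>0$ such that, for every prior carried by an $\epsilon$-cell, every code $q$, and every $n$,
$$\int V_n^q\,dW\ge(2-\eta)\,n\bar r_{2n},\qquad \int V_n\,dW\le(2+\eta)\,n\bar r_n .$$

The main result concerns individual parameter values.

*Theorem 2.2:* Assume Condition L. Fix a code $q$, a number $\eta>0$, and $c\in(1,2]$. For almost every $\theta$ there is a finite $C$ such that, for all $n$,
$$S_n^q\ge(1-\eta)D_{2n}-C\tag{2.2}$$
and
$$D_n+\frac{D_{\lfloor cn\rfloor}-D_n}{c-1}-\eta D_{\lfloor cn\rfloor}-C\le S_n\le(2+\eta)D_n+C.\tag{2.3}$$

Since $D_n$ is nondecreasing, (1.2) follows. An exceptional set is unavoidable in (2.2), because the code $q_n=p_{\theta_o}^n$ has variance zero at $\theta_o$. Letting $c\downarrow1$ through the rationals, we also find that for almost every $\theta$ at which $D_n\to\infty$ and $D_n$ is regularly varying with index $\gamma$,
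$$\liminf\frac{S_n^q}{D_n}\ge2^\gamma,\qquad \liminf\frac{S_n}{D_n}\ge1+\gamma .\tag{2.4}$$

*Sharpness:* Gaussian priors attain both bounds in (2.4) for every $0<\gamma<1$. In the Gaussian shift on $l^2$, let $\theta_i=i^{-1/(2\gamma)}\zeta_i$ with $\zeta_i$ independent and standard normal. Put $u_i=n/(n+i^{1/\gamma})$. Direct calculation gives
$$D_n=\tfrac12\sum_i\left[\log\frac1{1-u_i}+u_i(\zeta_i^2-1)\right],\qquad V_n=\sum_i\left[\tfrac12u_i^2+u_i(1-u_i)\zeta_i^2\right].$$
By the strong law and summation by parts, $\zeta_i^2$ may be replaced by one for almost every $\theta$. Comparison with integrals then gives
$$D_n\sim\frac{\pi n^\gamma}{2\sin\pi\gamma},\qquad \sum u_i\sim2\gamma D_n,\qquad \sum u_i^2\sim2\gamma(1-\gamma)D_n .$$
Thus $V_n\sim\gamma(1+\gamma)D_n$ and $S_n\sim(1+\gamma)D_n$. Taking $\gamma$ near one shows that the constant 2 in (1.2) cannot be lowered.

Now let $q$ be the mixture for the prior with all variances doubled, and put $u_i'=2n/(2n+i^{1/\gamma})$. Then
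$$V_n^q=\tfrac12\sum_i\left[u_i'^2+u_i'(1-u_i')\zeta_i^2\right]\sim\gamma D_{2n},$$
so $S_n^q\sim2^\gamma D_n$. In this example the steadiest code is not the Bayes code for $W$.

*Condition L cannot be omitted:* Let $P_\theta$ be uniform on $[\theta,\theta+1]$ and $W$ uniform on $(0,1)$. Except on an event of exponentially small probability, $e^{-F_n}$ is one minus the sample range, which is $\mathrm{Beta}(2,n-1)$. Therefore $D_n=\log n+O(1)$ and $V_n\to\pi^2/6-1<1$.

Suppose next that $D_n/\log n\to\lambda\in(0,\infty)$ and $V_n\to v$. By (1.2), $\lambda\le v\le2\lambda$ almost everywhere. Equality on the left, which is a condition on two moments only, forces the chi-square law. Write
$$\langle a\rangle_n=\frac1{\log n}\sum_{k\le n}\frac{a_k}k,$$
and say that a set $\mathcal N$ of integers has logarithmic density one if $\langle1_{\mathcal N}\rangle_n\to1$.

*Theorem 2.3:* Assume Condition L. For almost every $\theta$ the following holds. If $D_n/\log n\to\lambda$ and $V_n\to\lambda$, where $0<\lambda<\infty$, then $d=2\lambda$ is an integer and
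$$D_n-F_n\to\tfrac12(\chi_d^2-d)$$
in law along a set of $n$ of logarithmic density one.

By (2.2), bounded variances imply $D_n=O(\log n)$ almost everywhere. Our last theorem obtains this conclusion without any moment assumption on the redundancy.

*Theorem 2.4:* Assume Condition L and fix a code $q$. For almost every $\theta$ the following holds. If $F_n^q-t_n$ is tight under $P_\theta$ for some constants $t_n$, then $D_n=O(\log n)$.

## III. Applications

### A. Universal Source Coding

Rissanen's theorem [15] says that no code improves on the mean redundancy $(d/2)\log n$, except on a null set. The variance of the redundancy has a corresponding limit.

*Proposition 3.A:* Suppose that the hypotheses of Theorem 2.1 of [6] hold, with the two information matrices equal, at almost every $\theta\in\Theta\subset R^d$. Then every code satisfies
$$\liminf_n\frac1{\log n}\sum_{k\le n}\frac{V_k^q}k\ge\frac d2$$
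for almost every $\theta$. For the Bayes code the limit exists and equals $d/2$ almost everywhere.

The hypotheses imply mean-square differentiability and hence Condition L. The lower bound therefore follows from (1.1) and (2.2). Attainment is proved at the end of Section IV.

### B. Hypothesis Testing

Consider testing $P_\theta^n$ against the mixture $M_n$. Let $\beta_n(\alpha)$ be the smallest prior-averaged probability of a type-II error among tests of level $\alpha$. Proposition 3.C of [6] shows for smooth families that $\beta_n(\alpha)$ equals $e^{-D_n}$ to within constant factors. This precision is possible only when the redundancy is at most logarithmic.

*Proposition 3.B:* Assume Condition L. For almost every $\theta$, if $\log\beta_n(\alpha)+D_n$ is bounded in $n$ for each $\alpha\in(0,1)$, then $D_n=O(\log n)$.

*Proof:* Let $K_\alpha$ be the bound. For every $t$ we have $\beta_n(\alpha)\ge e^{-t}(P_\theta\{F_n\le t\}-\alpha)$, and so
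$$P_\theta\{F_n\le D_n-x\}\le\alpha+e^{K_\alpha-x}.$$
If $P_\theta\{F_n\le t\}\le\alpha$, the likelihood ratio test gives $\beta_n(\alpha)\le e^{-t}$. Hence $P_\theta\{F_n\le D_n+K_\alpha+1\}>\alpha$. Taking $\alpha$ near zero in the first bound and near one in the second shows that $F_n-D_n$ is tight. Theorem 2.4 applies. □

### C. The Gaussian Channel

Let $Y=\sqrt t\,\theta+Z$ with $Z$ standard normal in $R^d$. Write $\operatorname{mmse}(t)$ for the minimum mean square error in estimating $\theta$ from $Y$.

*Proposition 3.C:* For every bounded input $\theta$ and every density $q$,
$$E\operatorname{var}\left(\log\frac{p(Y|\theta)}{q(Y)}\,\Big|\,\theta\right)\ge t\operatorname{mmse}(2t).$$

When $q$ is the output density, the Gaussian Poincaré inequality bounds the left side above by $t\operatorname{mmse}(t)$.

*Proof:* Realize $Y$ as $n^{-1/2}\sum X_i$ with $X_i\sim N(\sqrt{t/n}\,\theta,I)$. Extend $q$ to $X^n$ by the conditional law of $X^n$ given $Y$, which does not depend on $\theta$. For large $n$ the support of the input is an $\epsilon$-cell. Let $\mathcal I(t)$ be the mutual information. The identity $\mathcal I'=\operatorname{mmse}/2$ of [8] gives
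$$2n\bar r_{2n}=2n[\mathcal I(2t)-\mathcal I(2t-t/n)]\to t\operatorname{mmse}(2t).$$
Apply Theorem 2.1 and let $\eta\to0$. □

## IV. Proof of the Main Theorem

We use three lemmas. The first compares variance with relative entropy for one observation. The second converts a code into a predictor. The third passes from prior averages to individual parameter values.

Let $H^2=H^2(\theta,\theta')=\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2$. The members of a cell are mutually absolutely continuous. For two points of an $\epsilon$-cell with $\epsilon\le1/10$,
$$E_\theta\ell^2\le2\epsilon^2,\qquad 3H^2\le E_\theta\ell^2\le5H^2,\qquad H^2\le D(P_\theta\|P_{\theta'})\le\min(10H^2,4\epsilon^2).\tag{4.1}$$
Indeed, (2.1) gives $(1-\epsilon)E_\theta\ell^2\le\epsilon^2$. Restricting $H^2=E_\theta(1-e^{-\ell/2})^2$ to $|\ell|\le\epsilon$ gives $H^2\ge e^{-\epsilon}(1-\epsilon)E_\theta\ell^2/4$. Splitting it at $\ell=-\epsilon$ gives $H^2\le(e^\epsilon E_\theta\ell^2+\epsilon E_{\theta'}\ell^2)/4$. Finally, $H^2\le D$ always holds, and $D\le\int(p_\theta-p_{\theta'})\ell\le E_\theta\ell^2+E_{\theta'}\ell^2$.

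If $W(A)>0$, then $m\ge\int_Ap_{\theta'}\,dW$, and convexity yields
$$D_n(\theta)\le\log\frac1{W(A)}+n\sup_{\theta'\in A}D(P_\theta\|P_{\theta'}).\tag{4.2}$$
In particular, Condition L makes $D_n$ finite almost everywhere.

*Lemma 4.1:* For each $\eta\in(0,1)$ there is an $\epsilon>0$ with the following property. Let $\pi$ be a probability on an $\epsilon$-cell and $\bar p=\int p_\theta\,d\pi$. Draw $\theta$ from $\pi$ and $X$ from $P_\theta$, and put $\Delta=\log(p_\theta(X)/\bar p(X))$ and $I=E\Delta$. Then
$$E[\Delta^2;|\Delta|>\eta]\le\eta I,\qquad E\Delta^2\le(2+\eta)I,\tag{4.3}$$
and, for every measurable function $g$,
$$\int\operatorname{var}_\theta(\log p_\theta-g)\,d\pi\ge(2-\eta)I.\tag{4.4}$$

*Proof:* Fix a small $t>0$ and take $\epsilon\le\min(t/2,1/10)$. The function
$$f(u)=(-\log u-t/2)_+^2+(u-e^{t/2})_+$$
is convex. By (2.1) and (4.1),
$$E_\theta f(e^{-\ell})\le E_\theta[\ell^2;\ell>t/2]+P_{\theta'}\{\ell<-t/2\}\le25\epsilon t^{-2}H^2 .$$
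We have $e^{-\Delta}=\int e^{-\ell}\pi(d\theta')$, and the triangle inequality through $\bar p$ gives $\iint H^2\,d\pi\,d\pi\le4I$. Jensen's inequality therefore gives $Ef(e^{-\Delta})\le100\epsilon t^{-2}I$. On $|\Delta|>t$, the quantity $\Delta^2+e^{-\Delta}$ is at most $f(e^{-\Delta})$ times a constant that depends only on $t$. Thus, for small $\epsilon$,
$$E[\Delta^2+e^{-\Delta};|\Delta|>t]\le tI.\tag{4.5}$$

Let $\kappa(y)=y+e^{-y}-1\ge0$. Since $E[e^{-\Delta}|X]=1$, we have $I=E\kappa(\Delta)$. For $|y|\le t$ we have $e^{-t}y^2\le2\kappa(y)\le e^ty^2$, and for all $y$ we have $\kappa(y)\le y^2+e^{-y}$. Consequently
$$2e^{-t}(1-t)I\le E\Delta^2\le(2e^t+t)I.\tag{4.6}$$
For small $t$, (4.5) and (4.6) give (4.3).

For (4.4), we may suppose that the left side is finite. Put $h=g-\log\bar p$ and $v=\int\operatorname{var}_\theta h\,d\pi$, which is then finite. We first show that
$$\operatorname{var}h(X)\le2v.\tag{4.7}$$
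If $h$ is bounded and $Eh(X)=0$, the Cauchy–Schwarz inequality gives
$$(E_\theta h-E_{\theta'}h)^2\le2H^2(E_\theta h^2+E_{\theta'}h^2).$$
Hence $\operatorname{var}_\pi(E_\theta h)\le8\epsilon^2Eh^2\le\frac12Eh^2$, which proves (4.7). The general case follows by truncation and Fatou's lemma, since truncation does not increase a variance. We may now center $h$.

Let $k_1=E[\Delta|\theta]$ and $k_2=E[\Delta|X]=E[\kappa(\Delta)|X]$. Both are nonnegative with mean $I$. By (4.1) and convexity, $k_1\le4\epsilon^2$, so $Ek_1^2\le tI$. Also $k_2^2\le2tk_2+(k_2-t)_+^2$, so Jensen's inequality and (4.5) give $Ek_2^2\le3tI$. It follows that
$$\left|\int\operatorname{cov}_\theta(\Delta,h)\,d\pi\right|=|E(k_2-k_1)h|\le4\sqrt{tIv}.$$
The left side of (4.4) is $\int\operatorname{var}_\theta(\Delta-h)\,d\pi$. It is therefore at least
$$E\Delta^2-tI-8\sqrt{tIv}+v\ge E\Delta^2-17tI.$$
Use (4.6) and take $t$ small. □

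A *predictor* at step $N$ is a measurable function $g_N(x;X^{N-1})$. Its risk is
$$\rho_N(\theta)=E_\theta\operatorname{var}_\theta\left(\log p_\theta(X_N)-g_N(X_N;X^{N-1})\,\big|\,X^{N-1}\right).$$

Replacing $\log q_n$ by its average over permutations does not increase $V_n^q$. In this section we may therefore suppose that $q_n$ is symmetric. When $V_n^q<\infty$, Hoeffding's orthogonal decomposition [10] reads
$$F_n^q=E_\theta F_n^q+\sum_{\emptyset\ne T\subset\{1,\ldots,n\}}f_{|T|}(X_T),$$
where each $f_j$ is symmetric and has mean zero in each argument. Put $v_{n,j}=\binom njE_\theta f_j^2$, so that $V_n^q=\sum_jv_{n,j}$.

For $N\ge n$, let $U_N$ denote averaging over all subsamples of size $n$ from $X^N$. The operator $U_N$ replaces the above sum by $\sum_{T\subset\{1,\ldots,N\}}a_{|T|}f_{|T|}(X_T)$, where $a_j=\binom nj/\binom Nj$. The part of degree $j$ then has variance $a_jv_{n,j}$.

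*Lemma 4.2:* Let $g_{N,n}(x)$ be the average of $\log q_n(X_T,x)$ over all $T\subset\{1,\ldots,N-1\}$ with $|T|=n-1$. If $V_n^q<\infty$, this predictor has risk
$$\frac1n\sum_{j=1}^nj\,v_{n,j}\prod_{i=1}^{j-1}\frac{n-i}{N-i}.\tag{4.8}$$
If $c\ge1$ and $N-1\ge c(n-1)$, the risk is at most $n^{-1}\sum_jjc^{1-j}v_{n,j}$. In particular, it is at most $V_n^q/n$ when $N\ge2n-1$.

*Proof:* A fraction $n/N$ of the subsamples contain $X_N$. Hence $U_NF_n^q$ equals $(n/N)(\log p_\theta(X_N)-g_{N,n}(X_N))$ plus a function of $\theta$ and $X^{N-1}$. Its expected conditional variance given $X^{N-1}$ is thus $(n/N)^2$ times the risk.

The same quantity is the total variance of the Hoeffding terms that involve $X_N$, namely $\sum_j(j/N)a_jv_{n,j}$. This proves (4.8). Under the stated condition each factor of the product is at most $1/c$. The last assertion follows from $j2^{1-j}\le1$. □

Let $\Delta_N=F_N-F_{N-1}=\log(p_\theta(X_N)/m(X_N|X^{N-1}))$. For the Bayes code, the case $N=n$ of the lemma is the Efron–Stein bound
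$$V_n\le\sum_jjv_{n,j}\le nE_\theta\Delta_n^2.\tag{4.9}$$

*Proof of Theorem 2.1:* Condition on $X^{N-1}$ and apply Lemma 4.1 to the posterior distribution. This gives $\int\rho_N\,dW\ge(2-\eta)\bar r_N$ for every predictor, and $\int E_\theta\Delta_N^2\,dW\le(2+\eta)\bar r_N$. Combine the first bound with Lemma 4.2 at $N=2n$, and the second with (4.9). □

*Lemma 4.3:* Assume Condition L. Fix $\eta\in(0,1)$ and a sequence of predictors. For almost every $\theta$, each of the following sequences is bounded above:
$$(2-\eta)D_n-\sum_{N\le n}\rho_N,\tag{4.10}$$
$$\sum_{N\le n}E_\theta\Delta_N^2-(2+\eta)D_n,\tag{4.11}$$
$$\sum_{N\le n}E_\theta(|\Delta_N|-\eta)_+^2-\eta D_n.\tag{4.12}$$

*Proof:* It suffices to work in one $\epsilon$-cell, with $\epsilon$ supplied by Lemma 4.1 for $\eta'=\eta/4$. Choose one of the three sequences, and let $\tau(\theta)$ be the first $n$ at which it exceeds a level $x>0$. Fix $n_0$. Let $A$ be the part of the cell where $\tau\le n_0$, and put
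$$a=W(A),\qquad A_N=\{\theta\in A:\tau(\theta)\ge N\}.$$
We shall show that $xa\le C_\eta\sqrt a$. Letting $n_0\to\infty$ and then $x\to\infty$ will finish the proof.

Write $\mathbb E$ for expectation over both $\theta\sim W$ and the data. Let $\tilde\Delta_N$ be defined like $\Delta_N$, but with the prior conditioned on $A_N$. By Bayes' rule, for $\theta\in A_N$,
$$\Delta_N=\tilde\Delta_N+\xi_N,\qquad \xi_N=\log\frac{Z_N}{Z_N^-},$$
where $Z_N=W(A_N|X^N)$ and $Z_N^-=W(A_N|X^{N-1})$.

For $0\le z\le1$ and $0<z_0\le1$, let $G(z,z_0)=(\sqrt z-\sqrt{z_0})^2/(2\sqrt{z_0})$. Then
$$z\log^2\frac z{z_0}\le8G,\qquad 0\le z\log\frac z{z_0}-z+z_0\le8G.\tag{4.13}$$
To check this, put $u=\sqrt{z/z_0}$. For $u\le1$, use $u|\log u|\le1-u$ and $u^2\log u^2-u^2+1\le(1-u^2)^2$. For $u\ge1$, use $\log u\le(u-1)/\sqrt u$ and $\kappa(y)\le y^2/2$ for $y\ge0$.

Since $\mathbb E[Z_N|X^{N-1}]=Z_N^-$, we have
$$\mathbb E\,G(Z_N,Z_N^-)=\mathbb E\sqrt{Z_N^-}-\mathbb E\sqrt{Z_N},$$
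where $G$ is taken to be zero when $Z_N^-=0$. The sets $A_N$ decrease, so $Z_{N+1}^-\le Z_N$, and these expectations sum to at most $\sqrt a$. Conditioning on $X^N$ replaces $1_{A_N}$ by $Z_N$. Hence (4.13) yields
$$\sum_N\mathbb E1_{A_N}\xi_N^2\le8\sqrt a,\qquad 0\le\sum_N\mathbb E1_{A_N}\xi_N\le8\sqrt a.\tag{4.14}$$
Let $J=\sum_N\mathbb E1_{A_N}\tilde\Delta_N$, which is finite by (4.1). Then
$$J\le\int_AD_\tau\,dW\le J+8\sqrt a.\tag{4.15}$$

Given $X^{N-1}$ and $\theta\in A_N$, Lemma 4.1 applies to $\tilde\Delta_N$. Summing its conclusions over $N$ gives
$$\int_A\sum_{N\le\tau}\rho_N\,dW\ge(2-\eta')J,$$
$$\sum_N\mathbb E1_{A_N}\tilde\Delta_N^2\le(2+\eta')J,\qquad \sum_N\mathbb E1_{A_N}(|\tilde\Delta_N|-\eta)_+^2\le\eta'J.$$
In addition,
$$\Delta_N^2\le(1+\eta')\tilde\Delta_N^2+(1+1/\eta')\xi_N^2,\qquad (|\Delta_N|-\eta)_+^2\le2(|\tilde\Delta_N|-\eta)_+^2+2\xi_N^2 .$$
Together with (4.14) and (4.15), these bounds show that the integral over $A$ of the chosen sequence, evaluated at $\tau$, is at most $C_\eta\sqrt a$. By the definition of $\tau$ it is at least $xa$. □

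*Proof of Theorem 2.2:* We may suppose $\eta<1$. Define
$$T_n(c)=\sum_{k\le n}\frac1k\sum_jjc^{2-j}v_{k,j},$$
with the value $\infty$ if $V_k^q=\infty$ for some $k\le n$. Use the predictors $g_1=g_{1,1}$ and
$$g_N=\int_{N-2}^{N-1}g_{N,\,1+\lfloor s/c\rfloor}\,ds,\qquad N\ge2 .$$
Each is a convex combination of predictors covered by Lemma 4.2, and each block length receives total weight $c$. Since the risk is convex, $\sum_{N\le cn}\rho_N\le V_1^q+T_n(c)$. By (4.10), for almost every $\theta$,
$$T_n(c)\ge(2-\eta)D_{\lfloor cn\rfloor}-C.\tag{4.16}$$
As $T_n(2)\le2S_n^q$, this proves (2.2).

For the Bayes code, (4.9) and (4.11) give
$$S_n\le T_n(1)\le(2+\eta)D_n+C,\tag{4.17}$$
which is the upper bound in (2.3).

For the lower bound we use
$$j\left(c^{2-j}-(2-c)\right)\le2(c-1),\qquad j\ge1 .$$
This is an equality for $j=1,2$. For $j\ge3$ the left side equals $j(c-1)(1-\sum_{i=1}^{j-2}c^{-i})$, which is at most $j(c-1)2^{2-j}$. Consequently
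$$2(c-1)S_n\ge T_n(c)-(2-c)T_n(1).$$
Insert (4.16) and (4.17), with a smaller $\eta$. □

*Completion of the proof of Proposition 3.A:* Let $s$ be the score and $I_\theta$ the Fisher information, and put $Q_n=n^{-1}\sum_{i<j\le n}s(X_i)^TI_\theta^{-1}s(X_j)$. By equations (1.4) and (1.6) of [6] and the law of large numbers, $D_n-F_n-Q_n\to0$ in probability. The variables $Q_n^2$ are uniformly integrable, because $Q_n$ converges in law and its second moment tends to that of the limit, $d/2$.

Along any subsequence on which $V_n$ is bounded, it follows that $\operatorname{cov}(-F_n,Q_n)\to d/2$. Since $Q_n$ is purely of degree two, $\liminf v_{n,2}\ge d/2$ along that subsequence.

Put $e_n=\sum_jjv_{n,j}$. Since $e_n\ge\max(V_n,2v_{n,2})$, we have $\liminf e_n\ge d$, while (4.17) gives $\limsup\langle e\rangle_n\le d$. Hence $\{n:e_n\le d+1\}$ has logarithmic density one, and $v_{n,2}\ge d/2-o(1)$ on this set. Finally $V_n\le e_n-v_{n,2}$, so $\limsup\langle V\rangle_n\le d/2$. □

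## V. The Case of Equality

Here we prove Theorem 2.3. We apply the results of Section IV countably many times, and fix a $\theta$ that satisfies the hypotheses and lies outside all the exceptional sets. All expectations are under $P_\theta$.

If a nonnegative sequence tends to zero in logarithmic mean, it tends to zero along a set of logarithmic density one. By a diagonal argument, one set serves for countably many such sequences.

*Step 1: The redundancy is nearly quadratic.* We know that $\sum_jv_{n,j}\to\lambda$. By (4.16), $\liminf T_n(c)/\log n\ge2\lambda$ for $c=2$ and $c=3/2$. In both cases the weights $jc^{2-j}$ are at most 2. For $c=2$ they are at most $3/2$ when $j\ge3$. For $c=3/2$ the weight of $j=1$ is $3/2$. Therefore
$$\sum_{j\ne2}v_{n,j}\to0\quad\text{in logarithmic mean.}\tag{5.1}$$
Write the part of $F_n$ of degree two as $-n^{-1}\sum_{i<j\le n}h_n(X_i,X_j)$.

*Step 2: The same kernel serves at time $2n$.* For $N\ge2$, let $n=\lfloor N/2\rfloor$ and $F_N'=(N/n)U_NF_n$. Both $F_N'$ and $(F_N+F_N')/2$ have the form $\log p_\theta(X^N)$ minus a statistic, so both are redundancies of codes. Since $a_j\le(n/N)^j$,
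$$\operatorname{var}F_N'\le V_n+2v_{n,1}.$$
Thus $\operatorname{var}F_N'$ has upper logarithmic mean at most $\lambda$. By (2.2), the variance of $(F_N+F_N')/2$ has lower logarithmic mean at least $\lambda$. The parallelogram law shows that $\operatorname{var}(F_N-F_N')\to0$ in logarithmic mean.

Combining this with (5.1), we obtain a set $\mathcal N$ of logarithmic density one along which $\|h_n\|^2\to2\lambda$ and
$$D_{tn}-F_{tn}=Q_n(t)+o_{L^2}(1),\qquad Q_n(t)=\frac1{tn}\sum_{i<j\le tn}h_n(X_i,X_j),\quad t=1,2.\tag{5.2}$$
By (4.12), $nE(|\Delta_n|-\eta)_+^2\to0$ in logarithmic mean for every $\eta>0$. After shrinking $\mathcal N$, we may suppose that $nE(|\Delta_n|-\eta_n)_+^2\to0$ along $\mathcal N$ for some $\eta_n\to0$.

*Step 3: Truncation of the kernel.* The Hoeffding component of $\Delta_n$ indexed by $\{1,n\}$ is $-h_n(X_1,X_n)/n$. Split $\Delta_n$ into its truncation at $\pm\eta_n$ and a remainder, and let $h_n=h'+h''$ be the corresponding splitting. Both parts of $\Delta_n$ are symmetric in $X_1,\ldots,X_{n-1}$. Bessel's inequality, applied conditionally on $X_n$, gives
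$$\|h''\|\to0,\qquad \sup|h'|\le4n\eta_n,\qquad \sup_y\|h'(\cdot,y)\|\le\frac{2n\eta_n}{\sqrt{n-1}} .$$

Take the median of $h'(x,y)$, $h'(y,x)$, and $0$. This function is symmetric and is bounded in absolute value by $|h'|$. It differs from $h_n$ by at most $|h''(x,y)|+|h''(y,x)|$. Centering it in each variable changes the bounds only by constant factors. We may therefore replace $h_n$ in (5.2) by a symmetric kernel, centered in each variable, that satisfies
$$\sup|h_n|=o(n),\qquad \sup_y\|h_n(\cdot,y)\|^2=o(n).\tag{5.3}$$

*Step 4: The Gaussian limit.* We use Lindeberg's replacement method, as in [14], [16]. Take a spectral decomposition $h_n=\sum_lb_{n,l}\,\phi_l\otimes\phi_l$, with eigenvalues ordered by decreasing absolute value. Write $[\omega,\omega']=\sum_lb_{n,l}\omega_l\omega_l'$. In $(Q_n(1),Q_n(2))$, replace the vectors $\omega_i=(\phi_l(X_i))_l$, one at a time, by independent standard normal sequences.

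The pair is affine in each $\omega_i$, and the first two moments are preserved. For a test function with bounded third derivatives, each replacement therefore costs at most a constant times the largest $E|L|^3$. Here $L=n^{-1}\sum_j[\omega_i,\omega_j]$ is a sum of at most $2n$ terms with $j\ne i$, and the vectors may be of either type. By (5.3), for all combinations of types,
$$E[\omega,\omega']^4=o(n^2),\qquad E\Big(\sum_lb_{n,l}^2\omega_l^2\Big)^2=o(n).$$
Conditioning on $\omega_i$ gives $EL^2=O(1/n)$ and $EL^4=o(1/n)$, and so $E|L|^3=o(1/n)$. The total cost tends to zero.

After the replacement, $Q_n(t)$ differs by $o_{L^2}(1)$ from $\frac12\sum_lb_{n,l}(B_l(t)^2/t-1)$, where the $B_l$ are independent Brownian motions. Every subsequence of $\mathcal N$ has a further subsequence on which $b_{n,l}\to b_l$ for each $l$. On it, $(Q_n(1),Q_n(2))$ converges in law to $(\Gamma(1),\Gamma(2))$, where
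$$\Gamma(t)=\frac12\sum_lb_l\left(\frac{B_l(t)^2}t-1\right)+\nu N_t,\qquad \frac12\sum_lb_l^2+\nu^2=\lambda .$$
Here $N_1,N_2$ are standard normal with correlation $1/2$ and are independent of the $B_l$. The last term arises from the small eigenvalues, by the central limit theorem.

*Step 5: Normalization of the mixture.* Put $\delta_n=D_{2n}-D_n\ge0$, and suppose that $\delta_n\to\delta<\infty$ along such a subsequence. We claim that
$$\delta\ge\lambda\log2,\quad\text{with equality only if $\nu=0$ and every $b_l\in\{0,1\}$.}\tag{5.4}$$

The conditional mixture density integrates to one, so $E[e^{F_n-F_{2n}}|X^n]\le1$. Multiply by a bounded continuous nonnegative function of $D_n-F_n$, and pass to the limit by Fatou's lemma. This gives
$$E\left[e^{\Gamma(2)-\Gamma(1)}\,\big|\,\Gamma(1)\right]\le e^\delta .\tag{5.5}$$
Since $E[\Gamma(2)|\Gamma(1)]=\Gamma(1)/2$, Jensen's inequality shows that $\Gamma(1)\ge-2\delta$. The summands of $\Gamma(1)$ are independent and centered. A lower bound is thus possible only if $\nu=0$, all $b_l\ge0$, and $\sum b_l<\infty$.

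Put $w_l=B_l(1)$ and $Y=\frac12\sum b_lw_l^2$, so that $Y$ is a translate of $\Gamma(1)$. Finiteness in (5.5) requires $b_1<2$. A Gaussian integration gives
$$E\left[e^{\Gamma(2)-\Gamma(1)}\,\big|\,w\right]=\prod_l\left(1-\frac{b_l}2\right)^{-1/2}\exp\left(\sum_l\frac{b_lw_l^2}{2(2-b_l)}-Y\right).\tag{5.6}$$

Suppose that $b_1>1$. Choose $s<1/b_1$ with $(2-b_1)^{-1}-1+s\ge1/b_1$. Then $Ee^{sY}<\infty$, whereas (5.6) gives $Ee^{\Gamma(2)-\Gamma(1)+sY}=\infty$. This contradicts (5.5), so $0\le b_l\le1$ for all $l$.

The exponential factor in (5.6) is at least $e^{-Y}$, and $Y$ is arbitrarily small with positive probability. Hence (5.5) implies
$$\delta\ge-\frac12\sum_l\log\left(1-\frac{b_l}2\right)\ge\frac{\log2}2\sum_lb_l^2=\lambda\log2 .$$
The second inequality holds because $-\log(1-b/2)-b^2\log2$ is strictly concave on $[0,1]$ and vanishes at both ends. This proves (5.4).

*Step 6: Conclusion.* By (5.4), $\liminf\delta_n\ge\lambda\log2$ along $\mathcal N$. On the other hand,
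$$\sum_{k\le n}\frac{\delta_k}k\le\sum_{N\le2n}r_N\sum_{N/2\le k<N}\frac1k=(\lambda\log2+o(1))\log n .$$
Since $\delta_n\ge0$, these two facts imply that $|\delta_n-\lambda\log2|\to0$ in logarithmic mean. Shrink $\mathcal N$ so that $\delta_n\to\lambda\log2$ along it. Equality then holds in (5.4) for every subsequential limit. Exactly $2\lambda$ of the $b_l$ equal one, and the rest vanish. Thus $d=2\lambda$ is an integer, and $\Gamma(1)$ has the law of $\frac12(\chi_d^2-d)$. □

## VI. Bounded Fluctuations

To prove Theorem 2.4 we apply half-sampling to $e^{i\omega F_n^q}$, which is bounded. For $0<\omega\le1$, let
$$\Theta_\omega=\left\{\theta:\ F_n^q\text{ is a.s. finite and }|E_\theta e^{i\omega F_n^q}|\ge0.99\text{ for all }n\right\}.$$
Every $\theta$ at which $F_n^q-t_n$ is tight belongs to $\Theta_{1/j}$ for some integer $j$. The next proposition shows that these sets are, cell by cell, of finite metric dimension.

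*Proposition 6.1:* Put $R^2=8/\omega^2$. There are an integer $K$ and an $\epsilon>0$, depending only on $\omega$, with the following property. For no $n$ does the intersection of $\Theta_\omega$ with an $\epsilon$-cell contain $K$ points whose pairwise distances satisfy $R^2\le nH^2\le16R^2$.

*Proof:* Choose $K$ with $\log K>640R^2+2\log2$, and suppose that $\theta_1,\ldots,\theta_K$ are such points. We construct a test among them that contradicts Fano's inequality.

Observe $2n$ independent variables $X_1,X_1',\ldots,X_n,X_n'$. For $s\in\{0,1\}^n$, let $X^s$ be the sample that takes one member of each pair according to $s$. Define
$$f_a(s)=\exp\left(i\omega\log\frac{p_{\theta_a}(X^s)}{q_n(X^s)}\right).$$
Almost surely these are unit vectors in $L^2$ of the uniform distribution on $\{0,1\}^n$. Let $T_a=|(f_a,1)|$. Under $\theta_a$ we have $ET_a\ge0.99$, and so $P\{T_a<0.9\}\le0.1$.

Fix $b\ne a$. Put $\ell=\log(p_{\theta_a}/p_{\theta_b})$ and $Y_j=\ell(X_j)-\ell(X_j')$. Let $\Xi=\sum_jY_j^21_{E_j}$, where $E_j$ is the event that both $|\ell(X_j)|$ and $|\ell(X_j')|$ are at most $\epsilon$. The code cancels from the inner product of $f_a$ and $f_b$, which gives
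$$|(f_a,f_b)|^2=\prod_j\cos^2(\omega Y_j/2)\le e^{-\omega^2\Xi/4}.$$
If $T_a$ and $T_b$ are both at least $0.9$, then $|(f_a,f_b)|\ge0.81-0.19>e^{-1/2}$. Hence $\Xi<4/\omega^2$ in that case.

We show that this is unlikely under $\theta_a$. By (2.1) and (4.1), the set $\Lambda=\{|\ell|>\epsilon\}$ has probability at most $2\epsilon$ under each of $\theta_a$ and $\theta_b$. Therefore
$$|E[1-e^{-\ell};\Lambda^c]|=|P_{\theta_a}(\Lambda)-P_{\theta_b}(\Lambda)|\le2\sqrt{2\epsilon}\,H .$$
It follows that $|E[\ell;\Lambda^c]|\le E\ell^2+2\sqrt{2\epsilon}\,H=O(\sqrt\epsilon)H$. For small $\epsilon$ we obtain
$$EY_j^21_{E_j}=2P(\Lambda^c)E[\ell^2;\Lambda^c]-2\left(E[\ell;\Lambda^c]\right)^2\ge(6-O(\epsilon))H^2\ge H^2 .$$
Thus $E\Xi\ge8/\omega^2$. Each summand of $\Xi$ is at most $4\epsilon^2$, so $\operatorname{var}\Xi\le4\epsilon^2E\Xi$. Chebyshev's inequality gives $P\{\Xi<4/\omega^2\}\le2\epsilon^2$.

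Select the first index $a$ with $T_a\ge0.9$, if there is one. Under each hypothesis this rule errs with probability at most $0.1+2K\epsilon^2$, which is less than $1/2$ for small $\epsilon$. By (4.1), the mutual information between a uniform index and the $2n$ observations is at most $320R^2$. Fano's inequality gives $\frac12\log K\le320R^2+\log2$, contrary to the choice of $K$. □

*Proof of Theorem 2.4:* By Condition L, it suffices to consider the intersection $A$ of $\Theta_\omega$ with one $\epsilon$-cell, where $\epsilon$ is as in Proposition 6.1.

Take a measurable subset of $A$ of Hellinger diameter at most $4R2^{-k}$. By the proposition with $n=4^k$, a maximal $R2^{-k}$-separated subset of it has fewer than $K$ points. The set therefore splits into at most $K$ measurable pieces of half that diameter. By induction, $A$ has a partition into at most $K^k$ sets of diameter at most $4R2^{-k}$.

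The members of this partition with prior mass below $(2K)^{-k}$ have total mass at most $2^{-k}$. By the Borel–Cantelli lemma, almost every $\theta\in A$ lies in such a member for only finitely many $k$. For all larger $k$ and all $n\le4^k$, (4.1) and (4.2) give
$$D_n\le k\log(2K)+160R^2 .$$
Hence $D_n=O(\log n)$. □
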